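# What the Exchanged Power Reveals About a Microgrid: A Square-Summability Threshold for Vanishing Gains in Distributed Economic Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the distributed economic dispatch algorithm of Chen and Li, a feedback term with vanishing gain $\sigma(k)$ keeps running in the grid-connected mode, because the internal controllers do not know the operation mode. We ask what this term reveals to an observer who knows the gain and records only the electricity price and the exchanged power. The prices are i.i.d. and cover the operating ranges of the generators, and the meter has Gaussian noise. We assume a connected undirected network, bidirectional links to the energy router, nonsingular iteration matrices, and a generator at every bus, with piecewise smooth supply curves whose limits are reached at distinct prices. If $\sum_k\sigma^2(k)=\infty$, then one infinite record almost surely determines the number of buses, the step sizes, the weighted communication graph and the individual supply curves up to additive constants. The only exceptions are the links among neighbors of the router and the division of supply among them. If $\sum_k\sigma^2(k)<\infty$, then the record determines exactly an explicit signature, which can be shared by $2^{(N-1)(N-2)/2}$ graphs on $N$ buses. The threshold is therefore sharp.

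## I. INTRODUCTION

In an Energy Internet, a microgrid is attached to the distribution system through an energy router (ER). Its distributed generators (DGs) are operated by intelligent control units (ICUs), which can solve the economic dispatch (ED) problem by consensus ([1]–[3]). The costs and the communication graph are not reported to the distribution system, which only announces a price and meters the exchanged power.

Chen and Li [1] propose one algorithm for both the isolated and the grid-connected mode. Each ICU adds its estimated power mismatch, multiplied by a gain $\sigma(k)$, to its incremental cost. They require $\sigma(k)\to0$ and $\sum_k\sigma(k)=\infty$. Zhang *et al.* [4] retain such a term in a reset consensus scheme. The term is needed only in the isolated mode, but an ICU that does not know the mode cannot turn it off. It does not change the limit of the grid-connected dispatch. We ask whether it changes what can be learned about the microgrid from outside.

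Inference from market data has been studied for centralized dispatch. Kekatos *et al.* [5] estimate the grid topology from locational prices, and Wang and Srikantha [6] recover cost coefficients from locational prices and generation data. For gossip algorithms, El Mrini *et al.* [7] reconstruct the data of distant nodes when the attacker is a node and knows the gossip matrix. For linear networks, the perturbations that are invisible at the output are described by the observability matrix [8], and Li *et al.* [9] design feedback to protect the topology.

For nonlinear networks, Vizuete and Hendrickx [10] identify edge functions on a known graph with every node excited. Vanelli and Hendrickx [11] study local identifiability of the weights when the graph and the nonlinearities are known. Albertini and Sontag [12] show that a recurrent network with a known activation function is determined by its input-output map, under conditions that include distinct input weights at the nodes. Different from these settings, our observer has one input and one output, and knows neither the graph, nor its size, nor the nonlinearities. Moreover, many buses may receive exactly the same price signal.

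In this paper, under Assumptions 1–5 below, we obtain the following results.

- If $\sum_k\sigma^2(k)<\infty$, then two microgrids can be told apart with probability one if and only if their signatures differ (Theorem 1). Links between buses with the same propagation kernels do not affect the signature.
- If $\sum_k\sigma^2(k)=\infty$, then the record determines the microgrid, however symmetric its graph is, apart from individual loads and the exceptions concerning neighbors of the ER (Theorems 2 and 3).

Without feedback, the algorithm is a parallel Wiener–Hammerstein system [13], and that case is only a preparation. The main step is to show that the first-order effect of the feedback contains the whole missing graph. A second step extracts this effect from one noisy record for an arbitrarily irregular gain sequence. We borrow the elimination of ridge functions by directional differences from [14] and apply it to products of two such functions. Labeling hidden units by their corners is familiar from the reconstruction of ReLU networks [15]. The negative result uses Kakutani's theorem [16].

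Section II gives the model and a separation lemma. Sections III and IV treat the two sides of the threshold. Section V gives examples, and Section VI concludes.

*Notation*: $\mathbf 1$ is a vector or sequence of ones, and $e_i$ is the $i$th unit vector. Derivatives are right derivatives. We write $\Delta_eF(v)=F(v+e)-F(v)$. A tilde marks the quantities of a second microgrid.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Communication Network

The ICUs $1,\dots,N$ form an undirected graph $\mathcal G$ with weights $a_{ij}\ge0$ and Laplacian $L$. The ER is node $0$. Its neighbors are called *ports*, and the other buses are called *inner*. With the step sizes $\epsilon=\mathrm{diag}(\epsilon_i)$ and $\mu$, denote

$$C=\mathrm{diag}(a_{i0}),\quad Q=I-C,\quad W=I-\epsilon(L+C),\quad b=\epsilon C\mathbf 1,\quad V=Q(I-\mu L).$$

**Assumption 1.** The graph $\mathcal G$ is connected, $a_{i0}=a_{0i}\in\{0,1\}$, and there is at least one port and one inner bus.

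**Assumption 2.** The step sizes satisfy $0<\epsilon_i<1/\sum_{j=0}^Na_{ij}$ and $0<\mu<1/\max_i\sum_{j=1}^Na_{ij}$. The matrices $W$ and $V_0=VQ+C$ are nonsingular.

The bounds are those of [1]. By diagonal dominance, nonsingularity is automatic if the step sizes are less than half of these bounds.

The matrices $W$ and $V$ are nonnegative and have spectral radius less than one ([1, Lemma 1 and proof of Theorem 2]). Define the *price kernel* and the *return kernel*

$$\varphi(t)=W^{t-1}b\quad(t\ge1),\qquad \psi(t)=V^tC\mathbf 1\quad(t\ge0),$$

extended by zero to smaller $t$. Since $(I-W)\mathbf 1=b$ and $(I-V)\mathbf 1=C\mathbf 1$, each $\varphi_i$ and each $\psi_i$ is a probability sequence.

Let $\delta_i$ be the hop distance from the ER to bus $i$. The first positive terms of the two kernels are $\varphi_i(\delta_i)$ and $\psi_i(\delta_i-1)$. For a port, $\psi_i(t)=0$ for all $t\ge1$. The *shape* of bus $i$ is the sequence $\pi_i(t)=\varphi_i(\delta_i+t)$, $t\ge0$.

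### B. Economic Dispatch and the Record

Let $d_i(x)$ be the mismatch of bus $i$, that is, load plus loss minus generation, when its incremental cost with penalty factor is $x$. Denote $d(\lambda)=[d_1(\lambda_1),\dots,d_N(\lambda_N)]^T$, and let $s(k)$ be the vector of mismatch estimates. In the grid-connected mode with price $\lambda_0(k)$, the algorithm of [1, Section IV] is

$$\begin{aligned}
\lambda(k+1)&=W\lambda(k)+b\lambda_0(k)+\sigma(k)s(k),\\
s(k+1)&=Vs(k)+Q[d(\lambda(k+1))-d(\lambda(k))],\\
P_{MG}(k)&=\mathbf 1^T[d(\lambda(k))-s(k)].
\end{aligned}\tag{1}$$

The last line is the conservation law proved in [1] for the exchanged power $P_{MG}$. The initial values are deterministic and arbitrary. The microgrid *starts at rest at price $x$* if $\lambda(0)=x\mathbf 1$ and $s(0)=0$. All prices lie in a fixed interval $\Lambda=[\underline\lambda,\overline\lambda]$.

**Assumption 3.** Each $d_i$ is continuous on $\mathbb R$ and has two *corners*, $\underline\lambda<\underline x_i<\overline x_i<\overline\lambda$. It is constant on $(-\infty,\underline x_i]$ and on $[\overline x_i,\infty)$. Its restriction to $[\underline x_i,\overline x_i]$ is $C^1$ with negative derivative. The $2N$ corners are distinct.

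**Assumption 4.** The gain satisfies $\sigma(k)\ge0$ and $\sigma(k)\to0$.

**Assumption 5.** The prices $\lambda_0(k)$ are i.i.d., with an atomless law of support $\Lambda$. The meter shows $Z(k)=P_{MG}(k)+\xi(k)$, where the $\xi(k)$ are i.i.d. $\mathcal N(0,\nu^2)$, $\nu>0$, and independent of the prices.

*Remark 1*: The corners are the prices at which a DG reaches its generation limits. For the quadratic costs and losses of [1], with coefficients $\alpha_i,\beta_i,B_i$, we have between the corners

$$d_i(x)=P_{Di}-\frac1{4B_i}+\frac{(1-2B_i\alpha_i)^2}{4B_i(1+2B_i\beta_ix)^2}.\tag{2}$$

The dispatch formula of [1] has a pole at a negative price. We keep the DG at its lower limit for all $x\le\underline x_i$. Assumption 3 requires no parametric form.

The *record* is the sequence $\{\lambda_0(k),Z(k)\}_{k\ge0}$. We say that it *determines* a quantity if some function of the record equals that quantity almost surely, for every microgrid satisfying Assumptions 1–3 and all initial values. The function may depend on the gain sequence and on the law of the price. Buses are identified up to relabeling. Denote

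$$\bar d_i=d_i-d_i(\underline\lambda),\qquad D=\sum_{i=1}^Nd_i(\underline\lambda),\qquad J_i=d_i'(\underline x_i)<0.$$

### C. A Separation Lemma

Let $\Pi$ be a finite set of probability sequences $\pi$ with $\pi(0)>0$. For $p=(\pi,\tau)$ with $\pi\in\Pi$ and $\tau\ge1$, and a bounded sequence $v=(v_1,v_2,\dots)$, put

$$\langle p,v\rangle=\sum_{t\ge0}\pi(t)v_{\tau+t}.$$

Fix a small $\eta>0$ and denote $\Lambda_\eta=[\underline\lambda+\eta,\overline\lambda-\eta]$. A function on $\mathbb R^2$ is called *flat* if, in each variable separately, it vanishes to the left of $\Lambda_\eta$ and is constant to the right of $\Lambda_\eta$.

**Lemma 1.** There is an integer $n_0$, depending only on $\Pi$, $\Lambda$ and $\eta$, with the following property. Let $T_{r,r'}$ be flat functions with $\sum_{r,r'}\sup|T_{r,r'}|<\infty$, and suppose that

$$\sum_{r,r'}T_{r,r'}(\langle r,v\rangle,\langle r',v\rangle)=0\quad\text{for all }v\in\Lambda_{\eta/4}^{\mathbb N}.\tag{3}$$

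If $p=(\pi,\tau)$, $p'=(\pi',\tau')$ and $\tau'-\tau\ge n_0$, then $T(x,y)=T_{p,p'}(x,y)+T_{p',p}(y,x)$ is identically zero.

*Proof*: Choose $n_0$ so that the first $n_0$ terms of different members of $\Pi$ are not proportional. Enlarge it so that every tail $\vartheta=\sum_{t\ge n}\pi(t)$, with $\pi\in\Pi$ and $n\ge n_0$, satisfies $\vartheta(\overline\lambda-\underline\lambda)/(1-\vartheta)\le\eta/4$.

Restrict all forms $\langle r,\cdot\rangle$ to the space $U$ of sequences supported on $\{1,\dots,\tau'+n_0\}$. Only finitely many restrictions arise, and those of $p$ and $p'$ are linearly independent. Suppose that

$$\langle r,\cdot\rangle=\omega\langle p,\cdot\rangle+\omega'\langle p',\cdot\rangle\ne0\quad\text{on }U.$$

If $\omega\ne0$, then the first nonzero coefficient of $r$ is at position $\tau$, and its coefficients at $\tau,\dots,\tau+n_0-1$ are proportional to those of $p$. Hence $r=p$. If $\omega=0$, the same argument gives $r=p'$.

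Therefore, whenever $\{r,r'\}\ne\{p,p'\}$, the span of the restrictions of $r$ and $r'$ does not contain both $p$ and $p'$. There is then $e\in U$ with

$$\langle r,e\rangle=\langle r',e\rangle=0,\qquad \hat e:=(\langle p,e\rangle,\langle p',e\rangle)\ne0.$$

A finite list $E$ of such vectors serves all pairs. Append two vectors with $\hat e=(h,0)$ and $\hat e=(0,h)$, where $h>0$. Rescale the list so that $\sum_{e\in E}\|e\|_\infty\le\eta/4$.

The operator $\prod_{e\in E}\Delta_e$ annihilates every term of (3) except the two which form $T$. Thus $F=\prod_{e\in E}\Delta_{\hat e}T$ vanishes at $(\langle p,v\rangle,\langle p',v\rangle)$ for every $v\in\Lambda_{\eta/2}^{\mathbb N}$.

These points cover $\Lambda_{3\eta/4}^2$. Indeed, given $(x,y)$ in this square, let $\vartheta=\sum_{t\ge\tau'-\tau}\pi(t)$. Take $v_j=y$ for $j\ge\tau'$ and $v_j=(x-\vartheta y)/(1-\vartheta)$ for $j<\tau'$. Outside the square, $F$ vanishes because $T$ is flat and both coordinate differences occur in the product. Hence $F\equiv0$.

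The function $\Delta_{(h,0)}\Delta_{(0,h)}T$ has bounded support. A difference operator with nonzero step preserves bounded support and is injective on such functions. Therefore $\Delta_{(h,0)}\Delta_{(0,h)}T\equiv0$. Since $T$ vanishes when either variable is small, summing these differences gives $T\equiv0$. ∎

## III. LEAKAGE UNDER SQUARE-SUMMABLE GAINS

Let $\Omega=\Lambda^{\mathbb N}$ be the compact space of price histories, with the product topology and the product law $\mathsf P$ of the prices. Extend the price sequence to negative times by independent copies, and denote $u^k=(\lambda_0(k-1),\lambda_0(k-2),\dots)$. For $v\in\Omega$, define

$$X_tv=\sum_{j\ge1}\varphi(j)v_{t+j},\qquad R_0(v)=\sum_{t\ge0}\psi(t)^Td(X_tv).$$

Thus $R_0$ is the stationary exchanged power without feedback. Write $X_{i,t}v$ for the $i$th entry of $X_tv$, and put

$$s_n(v)=\sum_{l\ge0}V^lQ\,[d(X_{n+l}v)-d(X_{n+l+1}v)],$$

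$$G_n(v)=\sum_{t=0}^{n-1}\sum_{i=1}^N\psi_i(t)\,d_i'(X_{i,t}v)\,[W^{n-t-1}s_n(v)]_i.\tag{4}$$

A history $v$ is *regular* if no $X_{i,t}v$ is a corner. Each $X_{i,t}v$ has an atomless law, so almost every history is regular. The function $R_0$ is continuous everywhere, and $G_n$ is continuous at regular histories.

**Lemma 2.** Suppose that Assumptions 1–4 hold. There are constants $c>0$ and $\rho\in(0,1)$, independent of the gain, and Borel functions $G_{n,k}$ on $\Omega$, with the following properties.

(i) If $v\in\Omega$ and $\lambda_0(k-j)=v_j$ for $1\le j\le k$, then

$$\Big|P_{MG}(k)-R_0(v)-\sum_{n=1}^k\sigma(k-n)G_{n,k}(v)\Big|\le c\rho^k.\tag{5}$$

The left side is zero if the microgrid starts at rest at $x\in\Lambda$ and $v_j=x$ for $j>k$.

(ii) We have $|G_{n,k}|\le c\rho^n$ and $|G_n|\le c\rho^n$.

(iii) If $v^*$ is regular, then $G_{n,k}(v)\to G_n(v^*)$ as $k\to\infty$ and $v\to v^*$.

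*Proof*: From (1), we get

$$s(k)=V^ks(0)+\sum_{l=0}^{k-1}V^lQ[d(\lambda(k-l))-d(\lambda(k-l-1))].\tag{6}$$

Since $d$ is bounded, $s(k)$ is bounded uniformly in the prices and the gain.

The matrix $I-\mu L$ is symmetric and fixes $\mathbf 1$, so $\mathbf 1^TV^lQ=(V^{l+1}\mathbf 1)^T$. Also, $V^t\mathbf 1-V^{t+1}\mathbf 1=\psi(t)$. Substituting (6) into the last line of (1) and summing by parts gives

$$P_{MG}(k)=\sum_{t=0}^{k-1}\psi(t)^Td(\lambda(k-t))+(V^k\mathbf 1)^Td(\lambda(0))-\mathbf 1^TV^ks(0).\tag{7}$$

From $X_tv=WX_{t+1}v+bv_{t+1}$, we have

$$\lambda(k-t)-X_tv=W^{k-t}(\lambda(0)-X_kv)+\sum_{n=t+1}^k\sigma(k-n)W^{n-t-1}s(k-n).\tag{8}$$

Let $H_{i,t,k}$ be the difference quotient of $d_i$ between $\lambda_i(k-t)$ and $X_{i,t}v$, or $d_i'(X_{i,t}v)$ if these points coincide. These numbers are uniformly bounded. Define

$$G_{n,k}(v)=\sum_{t=0}^{n-1}\sum_{i=1}^N\psi_i(t)H_{i,t,k}[W^{n-t-1}s(k-n)]_i$$

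for $n\le k$, and $G_{n,k}=0$ for $n>k$.

Subtract $R_0(v)$ from (7) and insert (8). The geometric decay of $W^t$ and $V^t$ gives (5) and (ii). For a start at rest with $v_j=x$ for $j>k$, the first term on the right of (8) is zero. The last two terms of (7) then equal $\sum_{t\ge k}\psi(t)^Td(X_tv)$, so there is no remainder.

Finally, let $k\to\infty$ and $v\to v^*$. By (8) and Assumption 4, $\lambda(k-t)\to X_tv^*$ for each fixed $t$. Then (6) and dominated convergence give $s(k-n)\to s_n(v^*)$. If $v^*$ is regular, then $d_i$ is $C^1$ near $X_{i,t}v^*$, so $H_{i,t,k}\to d_i'(X_{i,t}v^*)$. This proves (iii). ∎

The *signature* of a microgrid consists of the number $D$ and the functions

$$S_{(\pi,\tau)}(x)=\sum_{i:\,\pi_i=\pi}\psi_i(\tau-\delta_i)\,\bar d_i(x).$$

**Lemma 3.** Two microgrids satisfying Assumptions 1–3 have the same $R_0$ if and only if they have the same signature. In that case they have the same $N$ and, after relabeling, the same $\underline x_i$, $J_i$, $\delta_i$, $\varphi_i$ and $\psi_i$.

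*Proof*: Since $X_{i,t}v=\langle(\pi_i,t+\delta_i),v\rangle$, we have $R_0(v)=D+\sum_rS_r(\langle r,v\rangle)$. Hence the signature determines $R_0$.

Conversely, let $R_0=\tilde R_0$. The history $\underline\lambda\mathbf 1$ gives $D=\tilde D$. Let $\Pi$ consist of the shapes of both microgrids, and choose $\eta$ so that all corners lie in the interior of $\Lambda_\eta$. Given $p=(\pi,\tau)$, put $p'=(\pi,\tau+n_0)$. Multiply the identity $\sum_r(S_r-\tilde S_r)(\langle r,v\rangle)=0$ by $\bar d_1(\langle p',v\rangle)$. Lemma 1 gives $(S_p-\tilde S_p)(x)\,\bar d_1(y)\equiv0$, so $S_p=\tilde S_p$.

The derivative of $\sum_pS_p=\sum_i\bar d_i$ jumps downward exactly at the points $\underline x_i$, with jumps $J_i$. This gives $N=\tilde N$ and a common labeling.

The jump of $S'_{(\pi,\tau)}$ at $\underline x_i$ is $J_i\psi_i(\tau-\delta_i)$ if $\pi=\pi_i$, and zero otherwise. This identifies $\pi_i$ and the sequence $\tau\mapsto\psi_i(\tau-\delta_i)$. Its first positive term is at $\tau=2\delta_i-1$, which identifies $\delta_i$, and then $\varphi_i$ and $\psi_i$. ∎

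**Theorem 1.** Suppose that Assumptions 1–5 hold.

(i) The record determines the signature.

(ii) If $\sum_k\sigma^2(k)<\infty$, then the records of two microgrids with the same signature have mutually absolutely continuous laws.

(iii) Let two microgrids with the same signature start at rest at the same price in $\Lambda$. With equal prior probabilities, every test between them based on the record up to time $n$ has error probability at least

$$\frac12-\frac{c_1}{\nu}\Big(\sum_{k<n}\sigma^2(k)\Big)^{1/2},$$

where $c_1$ depends only on the two microgrids.

That is, under a square-summable gain, the quantities determined by the record are exactly the functions of the signature.

*Proof*: Let $f$ be a monomial in finitely many coordinates of $v$, and denote $m_0(f)=\int fR_0\,d\mathsf P$. Changing the coordinates of $v$ beyond the $n$th changes $f$ and $fR_0$ by $O(\rho^n)$. By independence of the prices, the stationary sequences $f(u^k)$ and $(fR_0)(u^k)$ have summable covariances. The same holds for $f(u^k)\xi(k)$. Hence, for each of these three sequences $Y_k$ and all summable weights $w_k$,

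$$\mathrm{Var}\Big(\sum_kw_kY_k\Big)\le c_f\sum_kw_k^2.\tag{9}$$

By Lemma 2, $P_{MG}(k)-R_0(u^k)\to0$. Then (9) and the Borel–Cantelli lemma give

$$\lim_{q\to\infty}2^{-q}\sum_{2^q\le k<2^{q+1}}f(u^k)Z(k)=m_0(f)\quad\text{a.s.}$$

For large $q$, the left side uses only recorded prices. There are countably many monomials, and their span is dense in $C(\Omega)$. So the numbers $m_0(f)$ determine $R_0$ almost everywhere. Since $R_0$ is continuous and $\mathsf P$ has full support, they determine it everywhere. Lemma 3 gives (i).

Now let the signatures agree. By Lemma 2, for all prices,

$$|P_{MG}(k)-\tilde P_{MG}(k)|\le2c\rho^k+2c\sum_{n=1}^k\rho^n\sigma(k-n).\tag{10}$$

If $\sigma\in\ell^2$, the right side is in $\ell^2$. By Kakutani's theorem [16], two sequences of independent Gaussian variables of variance $\nu^2$ have equivalent laws when the difference of their means is in $\ell^2$. Applying this conditionally on the prices proves (ii).

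In case (iii), the term $2c\rho^k$ is absent from (10). By Young's inequality, the relative entropy of the two records up to time $n$ is at most $2c^2(1-\rho)^{-2}\nu^{-2}\sum_{k<n}\sigma^2(k)$. Pinsker's inequality gives (iii). ∎

Buses $i$ and $j$ are called *twins* if $\varphi_i=\varphi_j$ and $\psi_i=\psi_j$.

**Corollary 1.** Within Assumptions 1–3, one may change the weight $a_{ij}$ between two twins, and change $d_i,d_j$ with $d_i+d_j$ fixed, without changing any kernel or the signature.

*Proof*: The change adds to $L$ a multiple of $(e_i-e_j)(e_i-e_j)^T$, which annihilates every $\varphi(t)$ and $\psi(t)$. So the recursions $\varphi(t+1)=W\varphi(t)$ and $\psi(t+1)=V\psi(t)$ produce the same kernels. The two curves enter the signature only through their sum. ∎

*Remark 2*: A square-summable gain does not protect every network. If $(W,b)$ is controllable, then $\varphi$ already determines $W$. The next section concerns all networks, including those with many twins.

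## IV. IDENTIFICATION UNDER GAINS THAT ARE NOT SQUARE SUMMABLE

The *description* of a microgrid consists of:

- the number $N$, the set of ports, and the step sizes $\epsilon_1,\dots,\epsilon_N,\mu$;
- all weights $a_{ij}$ for which $i$ and $j$ are not both ports;
- the curve $\bar d_i$ of each inner bus, the sum of the curves $\bar d_i$ of the ports, and $D$.

With a single port, this is the whole system (1), up to the initial values and the division of the constant load $D$ among the buses.

Denote the first-order response by $R_1=\sum_{n\ge1}G_n$, and put

$$K(r)=\sum_{l=0}^{r-1}W^lV^{r-1-l}Q,\qquad M(r)=K(r)-K(r-1),$$

with $K(r)=0$ for $r\le0$. Both sequences decay geometrically. Inserting $s_n$ into (4) and summing by parts, we get

$$R_1(v)=\sum_{t\ge0}\sum_{r\ge1}\sum_{i,j}\psi_i(t)M_{ij}(r)\,d_i'(X_{i,t}v)\,\bar d_j(X_{j,t+r}v).\tag{11}$$

Each term describes a price change that reaches bus $j$, is fed back into the incremental cost of bus $i$, and returns to the ER.

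**Theorem 2.** Suppose that Assumption 5 holds and that two microgrids satisfy Assumptions 1–3. If $R_0=\tilde R_0$, and $R_1=\tilde R_1$ $\mathsf P$-almost everywhere, then the two microgrids have the same description.

*Proof*: Use the labeling, the set $\Pi$ and the number $\eta$ from Lemma 3.

*Step 1: Separation of distant times.* Since $\mathsf P$ has full support, $R_1=\tilde R_1$ at every history that is regular for both microgrids. For $v\in\Lambda_{\eta/4}^{\mathbb N}$, the history $v+\zeta\mathbf 1$ is regular for both for all but countably many small $\zeta>0$. Letting $\zeta\downarrow0$ and using the right continuity of the derivatives, we get $R_1(v)=\tilde R_1(v)$.

For $p=(\pi,\tau)$ and $p'=(\pi',\tau')$, collect the terms of (11) into the flat function

$$T_{p,p'}(x,y)=\sum_{i:\,\pi_i=\pi}\ \sum_{j:\,\pi_j=\pi'}\psi_i(\tau-\delta_i)\,M_{ij}(\tau'-\tau+\delta_i-\delta_j)\,d_i'(x)\,\bar d_j(y).$$

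If $\tau'-\tau\ge N$, then $T_{p',p}=\tilde T_{p',p}=0$, since $M(r)=\tilde M(r)=0$ for $r\le0$. Lemma 1 therefore gives $T_{p,p'}=\tilde T_{p,p'}$ whenever $\tau'-\tau\ge\max\{n_0,N\}$.

Take $\pi'=\pi_j$ and compare the jumps of the $y$-derivatives at $\underline x_j$. For all $\pi,\tau,j,x$ and all sufficiently large $n$, this gives

$$\sum_{i:\,\pi_i=\pi}\psi_i(\tau-\delta_i)\big[M_{ij}(n+\delta_i)\,d_i'(x)-\tilde M_{ij}(n+\delta_i)\,\tilde d_i'(x)\big]=0.\tag{12}$$

*Step 2: Recovery of $K$.* In (12), take $\pi=\pi_i$ and $\tau=2\delta_i-1$, and compute the jump at $x=\underline x_i$. Since $\psi_i(\delta_i-1)J_i\ne0$, we get $M(n)=\tilde M(n)$ for all large $n$. Since $K(n)=-\sum_{r>n}M(r)$, also $K(n)=\tilde K(n)$ for all large $n$.

Noticing that $V^lQ=V_0^lQ$, we have

$$K(n)=\begin{pmatrix}I&0\end{pmatrix}\begin{pmatrix}W&I\\0&V_0\end{pmatrix}^n\begin{pmatrix}0\\Q\end{pmatrix},\qquad n\ge0.$$

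By Assumption 2 and the Cayley–Hamilton theorem, $K$ satisfies a scalar linear recurrence whose characteristic polynomial has a nonzero constant term. The difference $K-\tilde K$ satisfies the recurrence given by the product of the two polynomials. Running it backward gives $K(n)=\tilde K(n)$ for all $n\ge0$.

*Step 3: Recovery of the curves.* Fix $x$ and denote $\gamma_l=d_l'(x)-\tilde d_l'(x)$. Suppose that $\gamma_i\ne0$ for some inner bus $i$. Choose such a bus with the smallest distance $\delta=\delta_i\ge2$.

Apply (12) with $\pi=\pi_i$ and $\tau=2\delta-1$. Ports do not contribute, because $\tau-1\ge1$. Inner buses at distance less than $\delta$ have $\gamma_l=0$. Buses at distance greater than $\delta$ have $\psi_l(\tau-\delta_l)=0$.

Define a row vector $z$ by $z_l=\psi_l(\delta-1)\gamma_l$ if $(\pi_l,\delta_l)=(\pi_i,\delta)$, and $z_l=0$ otherwise. Then $zM(n)=0$ for all large $n$. As in Step 2, $zK(n)=0$ for all $n\ge0$. But $z$ is supported on inner buses, so $zK(1)=zQ=z\ne0$. This is a contradiction.

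Hence the curves $\bar d_i$ of all inner buses agree. Since $\sum_i\bar d_i=\sum_pS_p$, the sums over the ports agree as well.

*Step 4: Recovery of the network.* We have $K(2)=(W+V)Q$. For an inner bus $j$ and $i\ne j$, this reads

$$K_{ij}(2)=\begin{cases}\epsilon_ia_{ij},&i\text{ is a port},\\(\epsilon_i+\mu)a_{ij},&i\text{ is inner}.\end{cases}\tag{13}$$

The ports are the buses with $\delta_i=1$, and they satisfy $\epsilon_i=\varphi_i(1)$. So (13) determines every weight between a port and an inner bus.

For a bus $j$ with $\delta_j=2$, let $A_j>0$ be its total weight to the ports, which is now known. Then

$$\psi_j(1)=\mu A_j,\qquad [K(2)\mathbf 1]_j=2-(\epsilon_j+\mu)A_j.$$

These equations determine $\mu$ and $\epsilon_j$.

A bus $l$ with $\delta_l\ge3$ has an inner neighbor $j$ with $\delta_j=\delta_l-1$. By (13) and $a_{jl}=a_{lj}$,

$$\epsilon_l+\mu=(\epsilon_j+\mu)\,K_{lj}(2)/K_{jl}(2).$$

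Induction on $\delta_l$ determines all step sizes, and then (13) determines all weights between inner buses. ∎

It remains to extract $R_1$ from the record. The expansion (5) weights the terms $G_{n,k}$ by different past gains. We compensate for this with slowly varying averaging weights.

**Theorem 3.** Suppose that Assumptions 1–5 hold. The record determines the description of the microgrid if and only if

$$\sum_{k=0}^\infty\sigma^2(k)=\infty.$$

No monotonicity or further regularity of the gain is required.

*Proof*: If the sum is finite, Theorem 1(ii) applies to the microgrids of Section V-A. They have the same signature and different descriptions, so the description is not determined.

Suppose that the sum is infinite. For $q=1,2,\dots$, choose $k_q$ such that $\Gamma_q=\sum_{l=0}^{k_q}\sigma^2(l)\ge2^q(2q+1)^2$. Define

$$w_{q,k}=\kappa_q\sum_{l=0}^{k_q}e^{-|k-l|/q}\sigma(l),\qquad k\ge0,$$

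where $\kappa_q$ is chosen so that $\sum_kw_{q,k}\sigma(k)=1$.

Since $\sigma\ge0$, we have $\kappa_q\le1/\Gamma_q$. Young's inequality and $\sum_{l\in\mathbb Z}e^{-|l|/q}\le2q+1$ give

$$\sum_kw_{q,k}^2\le(2q+1)^2/\Gamma_q\le2^{-q}.\tag{14}$$

Moreover, $e^{-n/q}\le w_{q,k+n}/w_{q,k}\le e^{n/q}$, and so

$$e^{-n/q}\le\sum_{k\ge n}w_{q,k}\,\sigma(k-n)\le e^{n/q}.\tag{15}$$

We claim that, for every monomial $f$,

$$\lim_{q\to\infty}\sum_kw_{q,k}\big[f(u^k)Z(k)-m_0(f)\big]=\int fR_1\,d\mathsf P\quad\text{a.s.}\tag{16}$$

Insert (5) into the left side. By (9), (14) and the Borel–Cantelli lemma, the contributions of $(fR_0)(u^k)-m_0(f)$ and of $f(u^k)\xi(k)$ tend to zero almost surely. The contribution of the $O(\rho^k)$ remainder tends to zero by (14). What remains is

$$\sum_{n\ge1}\int f(v)G_{n,k}(v)\,d\mathsf M_{q,n}(k,v).\tag{17}$$

Here $\mathsf M_{q,n}$ is the random measure on the compact space $\{0,1,\dots,\infty\}\times\Omega$ that puts mass $w_{q,k}\sigma(k-n)$ at $(k,u^k)$ for each $k\ge n$.

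Fix $n$ and let $q\to\infty$. By (15), the total mass tends to one. By (14), the mass on any bounded set of times tends to zero. By (9), (14) and the boundedness of $\sigma$, the integral of every monomial tends almost surely to its $\mathsf P$-integral. Hence, almost surely, $\mathsf M_{q,n}$ converges weakly to the measure $\mathsf P$ placed on $\{\infty\}\times\Omega$.

Set $G_{n,\infty}=G_n$. By Lemma 2, the integrand in (17) is bounded and is continuous at $(\infty,v)$ for every regular $v$. Under weak convergence, the integrals of a bounded measurable function converge if its discontinuities form a null set for the limit measure [17]. So the $n$th term of (17) tends to $\int fG_n\,d\mathsf P$.

By Lemma 2(ii) and (15), this term is bounded by $c\|f\|_\infty(\rho e^{1/q})^n$. For large $q$ these bounds are dominated by one summable sequence, which proves (16).

The number $m_0(f)$ is determined by the record, as shown in Theorem 1. Finitely many terms of (16) involve prices at negative times, and they can be dropped by (14). Thus the record determines all the numbers $\int fR_1\,d\mathsf P$, and hence $R_1$ almost everywhere. Theorem 2 completes the proof. ∎

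*Remark 3*: The exceptions in the description cannot be removed in general. Let two ports have equal step sizes and equal weights to every other bus. From a start at rest, their incremental costs coincide at all times, for every gain. The link between them then has no effect on $P_{MG}$, and their curves enter only through their sum. Likewise, adding constants with zero sum to the $d_i$ leaves (1) unchanged.

*Remark 4*: Buses without a DG have constant $d_i$ and drop out of the sums in the functions $S_p$ and in (11). Lemma 3 and Steps 1–3 then apply to the remaining buses. If $\sum_k\sigma^2(k)=\infty$, the record still determines the number of DGs and the curve of each inner DG. By (13), it also determines which pairs of DGs are linked, except for pairs of ports.

*Remark 5*: The observer uses no message between ICUs. Theorem 3 therefore applies equally to an encrypted implementation that reproduces the iterates of (1).

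## V. EXAMPLES

### A. A family of graphs with one signature

Let $N\ge3$, let bus 1 be the only port, and link it to every other bus with weight one. Place an arbitrary graph $\mathcal H$ with unit weights on the buses $2,\dots,N$. Take $\epsilon_i=\mu=1/(4N)$, and fix any curves satisfying Assumption 3. Assumptions 1 and 2 hold for every $\mathcal H$.

When $\mathcal H$ has no edges, all inner buses are twins by symmetry. Adding edges one at a time and using Corollary 1, we see that all $2^{(N-1)(N-2)/2}$ choices of $\mathcal H$ have the same signature. Their descriptions differ, because the corners label the buses.

Consider $\sigma(k)=\sigma_0(k+1)^{-\theta}$ with $\sigma_0>0$ and $0<\theta\le1$. All these gains satisfy the conditions of [1].

- If $\theta\le1/2$, then the record determines $\mathcal H$ and every curve $\bar d_i$.
- If $\theta>1/2$, then no edge of $\mathcal H$ can be decided with probability one. For starts at rest at a common price, Theorem 1(iii) shows that the best test between any two of these graphs approaches a coin toss as $\sigma_0\to0$, uniformly in the length of the record.

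The gain $1/(k+1)$ used in the simulations of [1] belongs to the second case.

### B. The generators of Chen and Li

The corners are the values of $(P-\alpha_i)/(\beta_i(1-2B_iP))$ at the two generation limits. For the data of [1, Table I], they are as follows.

| DG | G1 | G2 | G3 | G4 | G5 |
|---|---|---|---|---|---|
| $\underline x_i$ | 85.80 | 83.76 | 82.73 | 82.00 | 83.13 |
| $\overline x_i$ | 93.45 | 86.13 | 87.06 | 89.39 | 89.86 |

The ten values are distinct and lie inside $\Lambda=[80,95]$, so these DGs satisfy Assumption 3. The sixth bus of that system has no DG and falls under Remark 4.

If the observer knows that the curves have the form (2), they can already be read from the corners of the aggregate curve by analytic continuation. For this cost class, the threshold concerns the communication network. For general curves, it concerns the individual curves as well.

## VI. CONCLUSION

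In this paper, we have characterized what a record of the price and the exchanged power determines about a grid-connected microgrid running the algorithm of [1]. Under Assumptions 1–5, a square-summable gain reveals exactly the signature. Every other vanishing gain reveals the full description, which for a single port includes the whole weighted graph and all supply curves up to constants. The condition $\sum_k\sigma^2(k)<\infty$ is compatible with the requirements of [1], and it is necessary if links between inner buses are to remain undetermined.

The recovery result is asymptotic, and we have given no upper bound on the record length needed for a prescribed accuracy. Constant gains, strongly dependent prices and coinciding corners are not covered and remain to be studied.
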